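# The worst-case complexity of the nonmonotone BFGS algorithm on uniformly convex objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the BFGS algorithm with the nonmonotone GLL linesearch of memory $M_0$. The objective is uniformly convex with modulus $m$, its gradient is $L$-Lipschitz, and $\kappa=L/m\ge2$. Suppose that the initial matrix has its spectrum in $[m,L]$, and that the stepsizes obey a two-sided bound which backtracking and bracketing Wolfe searches satisfy. We prove that $\kappa^{O(\log(M_0+2))}\log(6/\epsilon)$ iterations reduce the objective gap by the factor $\epsilon$, in every dimension. The classical trace–determinant argument gives an exponent linear in $M_0$. We also prove that the logarithmic exponent is of the right order. For all large $\kappa$ and $M_0$ there are runs, with suitably chosen Wolfe stepsizes not exceeding one and in a dimension that grows with the length of the run, which need $\kappa^{\Omega(\log M_0)}\log(1/\epsilon)$ iterations.

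*MSC:* 90C30; 90C53; 65K05

*Keywords:* Nonmonotone linesearch; BFGS algorithm; Global convergence; Worst-case complexity; Unconstrained optimization

## 1. Introduction

The problem treated in this paper is

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is uniformly convex with modulus $m$ and its gradient $g$ is $L$-Lipschitz. We put $\kappa=L/m$, $f^*=\min f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Norms are Euclidean and $\log$ is the natural logarithm.

The BFGS algorithm generates the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k. \tag{1.2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, its matrices are

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{1.3}$$

The GLL linesearch of Grippo, Lampariello and Lucidi [5] fixes an integer $M_0\ge0$ and requires

$$f_{k+1}\le F_k+\epsilon_1g_k^Ts_k,\qquad F_k=\max_{0\le j\le\min\{k,M_0\}}f_{k-j}. \tag{1.4}$$

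It is often combined with the curvature condition

$$g_{k+1}^Ts_k\ge\epsilon_2g_k^Ts_k. \tag{1.5}$$

Here $\epsilon_1,\epsilon_2\in(0,1)$.

For $M_0=0$, global convergence is classical (see [1,10]). With the Wolfe linesearch and $B_0=LI$, it is now known that $O(\kappa\log(1/\epsilon))$ iterations suffice (see [4,7]). For $M_0>0$, global convergence was proved in [6,8], and Liu, Yao and Wei [9] studied a variant with a modified update. These papers give no complexity bounds. The linear rate proved by Dai [2] for the GLL linesearch assumes conditions on every search direction, and the BFGS theory does not supply them.

The analysis in [9] shows where the difficulty lies. Condition (1.4) controls only the least productive step among $M_0+1$ consecutive ones. The theorem of Byrd and Nocedal [1] only says that a given proportion of the steps are good. To obtain a rate, the proportion of bad steps must therefore be pushed below $1/(M_0+1)$. Put

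$$q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2}=\frac{-g_k^Td_k}{\|d_k\|^2}.$$

The trace–determinant argument bounds the proportion of steps with $q_k<m/W$ by $O(\log\kappa/\log W)$. This leads to $\kappa^{O(M_0+1)}\log(1/\epsilon)$ iterations, and we know of no better published estimate.

We shall show that this proportion decays like a power of $W$, namely $W^{-c/\log\kappa}$. For the class of stepsizes described in Section 2, and for large $\kappa$ and $M_0$, the worst-case complexity over all dimensions then turns out to be

$$\kappa^{\Theta(\log M_0)}\log(1/\epsilon).$$

Thus, for fixed $\kappa$, the cost of the memory is polynomial rather than exponential. On the other hand, no bound polynomial in $\kappa$ and $M_0$ jointly holds for this class.

The algorithm is stated in Section 2. Section 3 proves the upper bound and Section 4 the lower bound. The last section comments on the scope of the results.

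## 2. The algorithm

Fix constants $0<\omega_0\le1\le\omega_1$. We consider stepsizes satisfying

$$\omega_0\min\{1,q_k/L\}\le\alpha_k\le\omega_1\max\{1,q_k/m\}. \tag{2.1}$$

**Algorithm 2.1 (The nonmonotone BFGS algorithm).**

*Step 0:* Take $x_0\in\mathbb R^n$ and a symmetric positive definite $B_0$. Put $k=0$.

*Step 1:* Terminate if $g_k=0$.

*Step 2:* Compute $d_k=-B_k^{-1}g_k$.

*Step 3:* Select any $\alpha_k$ for which (1.4) and (2.1) hold.

*Step 4:* Form $x_{k+1}$ and $B_{k+1}$ from (1.2) and (1.3), increase $k$ by one, and return to Step 1.

The usual linesearches satisfy (2.1) without knowing $m$ or $L$.

- Backtracking from $\alpha=1$ with a factor $\tau\in(0,1)$ gives either $\alpha_k=1$ or $2\tau(1-\epsilon_1)q_k/L\le\alpha_k<1$.
- Condition (1.5) implies $\alpha_k\ge(1-\epsilon_2)q_k/L$.
- The exact minimizing stepsize is at most $q_k/m$. Hence the upper bound holds for any search that starts at $\alpha=1$ and enlarges the trial step, by a factor at most $\omega_1$, only when (1.5) fails.

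Some upper restriction on the stepsize is necessary. Take $f(x)=x^2/2$, $M_0\ge1$ and $\epsilon_1\le\frac12$. The points $x_{2j}=(-1)^j(1+2^{-j})$ and $x_{2j+1}=(-1)^j\epsilon_22^{-j-2}$ satisfy (1.2)–(1.5), but they do not converge.

## 3. Global convergence

The results of this section rest on the following hypotheses.

**Assumption (A).** (i) The function $f-\frac m2\|\cdot\|^2$ is convex on $\mathbb R^n$, $g$ is $L$-Lipschitz, and $\kappa=L/m\ge2$.

(ii) $mI\preceq B_0\preceq LI$.

Any positive definite $B_0$ is covered after decreasing $m$ and increasing $L$. Dividing $f$ and $B_0$ by $m$ changes neither the iterates nor the stepsizes, so we assume in this section that $m=1$ and $L=\kappa$. We consider only iterations before termination. Put

$$H_k=B_k^{-1},\qquad a_k=-g_k^Ts_k,\qquad b_k=y_k^Ts_k,\qquad r_k=b_k/a_k.$$

Assumption (A), the identity $\|s_k\|^2=\alpha_ka_k/q_k$, and (2.1) give

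$$\|s_k\|^2\le b_k\le\kappa\|s_k\|^2,\qquad\|y_k\|^2\le\kappa b_k,\qquad r_k\le\omega_1\kappa\max\{1,1/q_k\}. \tag{3.1}$$

We shall use the quantities

$$P_k=H_k-\frac{H_kg_kg_k^TH_k}{g_k^TH_kg_k},\qquad \ell_k=\frac{y_k^TP_ky_k}{b_k},\qquad X_k=\max\{1,\ell_k,1/q_k\}.$$

Note that $0\preceq P_k\preceq H_k$ and $P_kg_k=0$.

**Lemma 3.1.** *There are a matrix $S_k\succeq0$ and a vector $u_k$ such that, with $z_k=u_k-\sqrt{\ell_k/b_k}\,s_k$,*

$$P_k=S_k+u_ku_k^T,\qquad H_{k+1}=S_k+z_kz_k^T+\frac{s_ks_k^T}{b_k}, \tag{3.2}$$

$$-r_kd_{k+1}=(r_k-1)s_k+\sqrt{b_k\ell_k}\,z_k. \tag{3.3}$$

**Proof.** We omit the index $k$. Let $V=I-sy^T/b$. The inverse form of (1.3) is $H_{k+1}=VHV^T+ss^T/b$. Since $Vs=0$ and $H-P$ is a multiple of $ss^T$, we may replace $H$ by $P$ in this formula.

Take $u=Py/\sqrt{b\ell}$ if $\ell>0$, and $u=0$ otherwise. Put $S=P-uu^T$. Then $S\succeq0$ and $Sy=0$, so $VSV^T=S$. Also $Vu=z$. This proves (3.2).

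Next, $V^Tg=g+y/r$ and $Pg=0$. Hence

$$H_{k+1}g=\frac{VPy-s}{r}=\frac{\sqrt{b\ell}\,z-s}{r}.$$

Adding $H_{k+1}y=s$ and using $g_{k+1}=g+y$ gives (3.3). □

In place of $\log\det H_k$ we use a family of functions which are sensitive only to large eigenvalues. For $\mu\ge1$ define

$$\psi_k(\mu)=\log\det(\mu I+H_k),\qquad c_k(\mu)=\frac{\mu\,s_k^T(\mu I+H_k)^{-1}s_k}{\|s_k\|^2}.$$

Clearly $0<c_k(\mu)\le\min\{1,\mu q_k\}$.

**Lemma 3.2.** *Let Assumption (A) hold and let $\mu\ge1$. Then*

$$\psi_{k+1}(\mu)-\psi_k(\mu)\le3\sqrt{X_k/\mu}, \tag{3.4}$$

$$\psi_{k+1}(\mu)-\psi_k(\mu)\le\log\big(2\kappa c_k(\mu)\big), \tag{3.5}$$

$$\psi_N(\mu)-\psi_0(\mu)\ge-N/\mu. \tag{3.6}$$

**Proof.** Write $|v|_*^2=v^T(\mu I+S_k)^{-1}v$. By (3.1), $|z_k-u_k|_*\le\sqrt{\ell_k/\mu}$. From $H_k\succeq P_k$ and (3.2),

$$\frac{\det(\mu I+H_{k+1})}{\det(\mu I+H_k)}\le\Big(1+\frac1\mu\Big)\frac{1+|z_k|_*^2}{1+|u_k|_*^2}\le\Big(1+\frac1\mu\Big)\Big(1+\sqrt{\ell_k/\mu}\Big)^2.$$

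Taking logarithms gives (3.4).

For a positive definite $A$, the determinant of the quadratic form $A$ restricted to $s^\perp$ equals $\det A\cdot s^TA^{-1}s/\|s\|^2$. The forms $H_k$ and $H_{k+1}$ agree on $s_k^\perp$. Therefore

$$\frac{\det(\mu I+H_{k+1})}{\det(\mu I+H_k)}=\frac{s_k^T(\mu I+H_k)^{-1}s_k}{s_k^T(\mu I+H_{k+1})^{-1}s_k}.$$

By the Cauchy–Schwarz inequality and (3.1), the last denominator is at least

$$\frac{b_k^2}{y_k^T(\mu I+H_{k+1})y_k}=\frac{b_k^2}{\mu\|y_k\|^2+b_k}\ge\frac{\|s_k\|^2}{2\kappa\mu}.$$

This proves (3.5).

Finally, let $E=\operatorname{span}\{s_0,\dots,s_{N-1}\}$. The forms $H_0$ and $H_N$ agree on $E^\perp$. The Schur complement of $\mu I+H_N$ on $E$ is at least $\mu I$, and that of $\mu I+H_0$ is at most $(\mu+1)I$. Since $\dim E\le N$, we obtain (3.6). □

By (3.4), a substantial increase of $\psi_k(\mu)$ requires $X_k$ to be at least of order $\mu$. The next lemma shows that a much larger $X_k$ forces a decrease in the same or the following iteration. Put

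$$K=(2\kappa)^{129},\qquad\Lambda=16(\omega_1\kappa K)^2.$$

**Lemma 3.3.** *Let Assumption (A) hold and let $\mu\ge1$. If $X_k\ge\Lambda\mu$, then $\min\{c_k(\mu),c_{k+1}(\mu)\}\le1/K$.*

**Proof.** Suppose that $c_k(\mu)>1/K$. Then $1/q_k<K\mu$. It follows that $\ell_k\ge\Lambda\mu$ and, by (3.1), that $|r_k-1|\le\omega_1\kappa K\mu$.

Introduce the norms $|v|_j^2=\mu v^T(\mu I+H_j)^{-1}v\le\|v\|^2$. By (3.2), $u_ku_k^T\preceq H_k$ and $z_kz_k^T\preceq H_{k+1}$. Hence $|u_k|_k\le\sqrt\mu$ and $|z_k|_{k+1}\le\sqrt\mu$. Moreover, $|s_k|_k^2\ge b_k/(\kappa K)$, so

$$\|z_k\|\ge|z_k|_k\ge\sqrt{\frac{\ell_k}{\kappa K}}-\sqrt\mu\ge(4\sqrt K-1)\sqrt\mu.$$

By (3.3), $s_{k+1}$ is parallel to $w=z_k+(r_k-1)s_k/\sqrt{b_k\ell_k}$, and

$$\|w-z_k\|\le\frac{|r_k-1|}{\sqrt{\ell_k}}\le\sqrt\mu.$$

Thus $|w|_{k+1}\le2\sqrt\mu$ and $\|w\|\ge2\sqrt{K\mu}$. Consequently $c_{k+1}(\mu)=|w|_{k+1}^2/\|w\|^2\le1/K$. □

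We can now count the bad steps. The proof uses only the upper bound in (2.1), and no decrease of $f$.

**Lemma 3.4.** *Let Assumption (A) hold. For all integers $N\ge1$ and $j\ge0$,*

$$\#\{k<N:X_k\ge\Lambda^j\}\le2^{-j}N+2. \tag{3.7}$$

**Proof.** Denote the left side by $n_j$. Fix $\mu=\Lambda^j$ and put

$$n'=\#\{k<N:c_k(\mu)\le1/K\},\qquad\Sigma=\sum_{k<N}\min\{1,\sqrt{X_k/\mu}\}.$$

By (3.5), each of the $n'$ counted iterations decreases $\psi_k(\mu)$ by at least $128\log(2\kappa)$. By (3.4) and (3.5), any other iteration increases it by at most $3\log(2\kappa)\min\{1,\sqrt{X_k/\mu}\}$. Since $N/\mu\le\Sigma$ and $\log(2\kappa)>1$, inequality (3.6) yields $128n'\le4\Sigma$.

Apply Lemma 3.3 to the indices $k\le N-2$. This gives

$$n_{j+1}\le2n'+1\le\Sigma/16+1.$$

Now group the indices by the intervals $[\Lambda^i,\Lambda^{i+1})$, $i<j$, and $[\Lambda^j,\infty)$ containing $X_k$. Since $\sqrt\Lambda\ge4$,

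$$\Sigma\le4\sum_{i=0}^j4^{i-j}n_i.$$

Inequality (3.7) is trivial for $j=0$. If it holds up to $j$, then $\Sigma\le8\cdot2^{-j}N+32/3$, and therefore $n_{j+1}\le2^{-j-1}N+2$. □

**Theorem 3.5.** *Let Assumption (A) hold and let $\{x_k\}$ be generated by Algorithm 2.1. There is a constant $C$, depending only on $\epsilon_1,\omega_0,\omega_1$, such that*

$$f_k-f^*\le F_k-f^*\le6\exp\!\big(-k\,\kappa^{-C\log(M_0+2)}\big)(f_0-f^*)\qquad\text{for all }k. \tag{3.8}$$

**Proof.** Let $p_k=\|g_k\|^2/(g_k^TH_kg_k)$. Taking traces in (1.3) and using (3.1), we get

$$\sum_{k<N}p_k\le\operatorname{Tr}B_0-\operatorname{Tr}B_N+\kappa N\le2\kappa N. \tag{3.9}$$

The last inequality holds because $B_N\succeq B_0$ as forms on $\{g_0,\dots,g_{N-1}\}^\perp$, while $B_0-B_N\preceq\kappa I$ everywhere.

Put $j=\lceil\log_2(16(M_0+1))\rceil$ and $W=\Lambda^j$, so that $W\ge16\kappa(M_0+1)$. Call $k$ *good* if $q_k\ge1/W$ and $p_k\le W$. For a good $k$, (2.1) gives

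$$a_k=\frac{\alpha_k\|g_k\|^2}{p_k}\ge\frac{\omega_0\|g_k\|^2}{\kappa W^2},\qquad\|s_k\|^2=\frac{\alpha_ka_k}{q_k}\le\omega_1Wa_k.$$

Since $f_k-f^*\le\|g_k\|^2/2$ and $g_k^Ts_k<0$,

$$f_{k+1}-f^*\le\frac12\|g_k\|^2+\frac\kappa2\|s_k\|^2\le\frac{\omega_1}{\omega_0}\kappa W^2a_k.$$

Together with (1.4), this implies

$$f_{k+1}-f^*\le\frac{F_k-f^*}{1+\theta},\qquad\theta=\frac{\epsilon_1\omega_0}{\omega_1\kappa W^2}<1. \tag{3.10}$$

Divide the first $N=T(M_0+1)$ indices into $T$ consecutive blocks of equal length. By (3.7) and (3.9), at most $T/16+2+T/8$ indices are not good. Hence at least $T/2-2$ blocks contain only good indices. The sequence $F_k$ is nonincreasing by (1.4). By (3.10), each such block divides $F_k-f^*$ by at least $1+\theta$.

Taking $T=\lfloor k/(M_0+1)\rfloor$, we conclude that

$$F_k-f^*\le(1+\theta)^{2-T/2}(f_0-f^*)\le6\exp\Big(-\frac{\theta k}{4(M_0+1)}\Big)(f_0-f^*).$$

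Finally, $4(M_0+1)/\theta\le\kappa^{C\log(M_0+2)}$ for a suitable $C$, because $\kappa\ge2$. □

**Corollary 3.6.** *Let Assumption (A) hold, and let $0<\gamma<1/(C\log\kappa)$. If iteration $k$ of Algorithm 2.1 uses any memory not exceeding $k^\gamma$, then $x_k$ converges to the minimizer.*

**Proof.** The first $N$ steps satisfy (1.4) with $M_0=\lfloor N^\gamma\rfloor$. Apply (3.8) at $k=N$, and note that $N(N^\gamma+2)^{-C\log\kappa}\to\infty$. □

## 4. A matching lower bound

We now show that the exponent in (3.8) must grow like $\log M_0$. As in Dai's counterexample [3], the iterates and gradients are constructed first and the objective afterwards.

The construction uses five iterations to replace two small eigenvalues of $B_k$ by one that is smaller by a fixed power of $\kappa$. This operation is repeated along a binary tree of depth about $\log_2M_0$. The resulting eigenvalues allow a unit step to return almost to the level $F_k$, once in every $M_0$ iterations.

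Throughout this section $\epsilon_1\in(0,\frac12]$, $\sigma=\epsilon_2/2$, and $t$ is a large parameter. We put

$$\delta=t^{-20},\qquad\chi=\sqrt{1+t^2}.$$

Constants in $O(\cdot)$ depend only on $\sigma$. A *state* is a triple $(x,g,B)$ with $B\succ0$, and its direction is $d=-B^{-1}g$. A plane $U$ is *invariant* for the state if $BU=U$ and $x,g\in U$. As long as the new gradients are chosen in $U$, the plane stays invariant and $B$ is unchanged on $U^\perp$.

The first lemma allows us to prescribe the next direction.

**Lemma 4.1.** *Given a state, a step $s=\alpha d$ and a vector $d'$, put*

$$a=-g^Ts,\qquad Q=B-\frac{Bss^TB}{s^TBs},\qquad v=-g-Qd',\qquad\Delta=v^T(s+d').$$

*Suppose that $\Delta>0$, and choose the new gradient $g'=g+y$ with $y=(a/\Delta)v$. Then the new direction is $d'$, and*

$$B'=Q+\frac{vv^T}{\Delta},\qquad\frac{y^Ts}{a}=\frac a\Delta,\qquad\frac{\det B'}{\det B}=\frac{-g^Td}{\Delta}. \tag{4.1}$$

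**Proof.** Since $Qs=0$, we have $v^Ts=a$ and $y^Ts=a^2/\Delta$. Formula (1.3) and the identity $\det B'/\det B=y^Ts/(s^TBs)$ give (4.1). Also $B'(s+d')=Qd'+v=-g$ and $B's=y$. Hence $B'd'=-g'$. □

**Lemma 4.2.** *Let $U$ be an invariant plane with $D=\det(B|_U)\le2t^{-40}$. Put $\nu=g/\|g\|$. Suppose that, for some $\xi>0$, each of $\|g\|$, $\nu^Tx$ and $-\nu^Td$ equals $\xi(1+O(\delta))$, and that $\|x\|,\|d\|=O(t^3\xi)$.*

*Then two steps can be made in $U$, with stepsizes at most one and satisfying (1.5). The first has stepsize $1-\sigma$ and leads to a gradient $\sigma\xi(\nu+O(\delta))$. After the second, $B|_U$ has orthonormal eigenvectors $e=\nu+O(\delta)$ and $u$, with eigenvalues $1+O(\delta)$ and $D(1+O(\delta))$. Either of the following final states can be attained:*

*(a) $x=\sigma^2\xi e$ and $d=-x$;*

*(b) $x=-D\zeta u$ and $d=\zeta u$, for any prescribed positive $\zeta=O(t^2\xi)$.*

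*The values of $a=-g^Ts$ in the two steps are $(1-\sigma+O(\delta))\xi^2$ and at most $(\sigma^2+O(\delta))\xi^2$.*

**Proof.** Scaling $x$ and $g$ together, we may take $\xi=1$. Let $e\in U$ be a unit vector with $\|e-\nu\|\le t^{-25}$, and let $u$ be its rotation through a right angle in a fixed sense. Put $x'=x+(1-\sigma)d$. Prescribe the next two directions and the second stepsize by

$$\text{(a)}\quad d'=\frac{\sigma^2e-x'}{1-\sigma},\quad\alpha'=1-\sigma,\quad d''=-\sigma^2e;$$

$$\text{(b)}\quad d'=-D\zeta u-x',\quad\alpha'=1,\quad d''=\zeta u.$$

In both cases $\nu^Tx'=\sigma+O(\delta)$ and $\nu^Td'=-\sigma+O(\delta)$. All these vectors have norm $O(t^3)$.

We work in $U$. There the matrix $Q$ of Lemma 4.1 has rank one and norm

$$D\|d\|^2/(-g^Td)=O(t^{-34}).$$

Hence $v=-g+O(t^{-31})$, $\Delta=1+O(\delta)$ and $a=1-\sigma+O(\delta)$. Lemma 4.1 gives

$$g'=(\sigma+O(\delta))\nu+O(t^{-31}),\qquad\det(B'|_U)=D(1+O(\delta)).$$

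In the second step $-g'^Td'=\sigma^2+O(\delta)$. As before, $\|Q'\|=O(t^{-34})$ and $v'=-g'+O(t^{-31})$. The vector $\alpha'd'+d''$ equals $-x'$ in case (a), and $-x'+(1-D)\zeta u$ in case (b). Since $\zeta\nu^Tu=O(t^{-23})$, we obtain $\Delta'=\sigma^2+O(\delta)$ in both cases.

By (4.1), in each step the ratio $y^Ts/a$ equals the stepsize plus $O(\delta)$. It therefore exceeds $1-\epsilon_2$, which is (1.5). The final determinant on $U$ is $D(1+O(\delta))$.

The matrix $B''=Q'+v'v'^T/\Delta'$ has a simple largest eigenvalue $1+O(\delta)$ on $U$. Its unit eigenvector $\hat e=\nu+O(t^{-31})$ depends continuously on $e$. For large $t$, the map $e\mapsto\hat e$ thus sends the arc $\|e-\nu\|\le t^{-25}$ into itself. Choose $e$ to be a fixed point. □

Call a state *aligned at scale $\rho$* if $x=\sigma^2\rho e$ and $g=Bx$, where $e$ is a unit eigenvector of $B$ with eigenvalue $1+O(\delta)$. For a unit vector $\nu$, say that a point $x$ with gradient $g$ has *type $(\xi,\nu)$* if

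$$g=\xi(\nu+O(\delta)),\qquad\nu^Tx=\xi(1+O(t^3\delta)),\qquad\|x\|=O(t^3\xi).$$

The type is unaffected by a change of $\nu$ by $O(\delta)$.

**Lemma 4.3.** *Let a state be aligned at scale $\rho$ along $e$. Let $w_1,w_2\perp e$ be orthonormal eigenvectors of $B$ with eigenvalues $\lambda_1\le\lambda_2\le t^{-40}$, and let $0<\rho'\le t\rho$. Then there are five steps, with stepsizes at most one and satisfying (1.5), through points $x^1,\dots,x^5$ with gradients $g^1,\dots,g^5$, such that the following hold.*

*(i) The matrix is unchanged on $\{e,w_1,w_2\}^\perp$. The point $x^1=\sigma^3\rho e$ has type $(\sigma^3\rho,e)$.*

*(ii) The plane $\operatorname{span}\{e,w_1\}$ has an orthonormal basis $\tilde e=e+O(\delta)$, $u=w_1+O(\delta)$ such that $x^i,g^i\in U=\operatorname{span}\{u,w_2\}$ for $i\ge2$. Moreover, $x^2=-(1+O(\delta))\lambda_1\chi\rho'u$ and $g^2=(1+O(\delta))x^2$.*

*(iii) The final state is aligned at scale $\rho'$ along some $e'\in U$. The points $x^3,x^4,x^5$ have types $(\rho',e')$, $(\sigma\rho',e')$, $(\sigma^2\rho',e')$. A unit vector $w'\in U$ orthogonal to $e'$ is an eigenvector of the final matrix, with eigenvalue in $[t^{-3}\lambda_2,t^{-1}\lambda_2]$.*

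*(iv) The third step satisfies*

$$-(g^2)^T(x^3-x^2)\le3t^2\lambda_1\rho'^2,\qquad(1-3t^2\lambda_1)\rho'^2\le(g^3)^Tx^3\le\rho'^2.$$

**Proof.** Scale so that $\rho'=1$. Apply Lemma 4.2(b) in $\operatorname{span}\{e,w_1\}$, with $\xi=\sigma^2\rho$ and $\zeta=\chi$, choosing the sense of rotation so that $u$ is close to $w_1$. We reach

$$x^2=-D\chi u,\qquad g^2=-\lambda\chi u,\qquad Bu=\lambda u.$$

Both $D$ and $\lambda$ equal $\lambda_1(1+O(\delta))$, so they are at most $2\lambda_1$.

The plane $U$ is now invariant. Take the unit step $s=\chi u$, and choose $y=\nu:=(u+tw_2)/\chi$. Then $y^Ts=1$ and $a=\lambda\chi^2$, so (1.5) holds. We have

$$x^3=(1-D)\chi u,\qquad g^3=\nu-\lambda\chi u,\qquad(g^3)^Tx^3=(1-D)(1-\lambda\chi^2).$$

This proves (iv).

On $U$ the updated matrix is $\lambda_2w_2w_2^T+\nu\nu^T$. Its determinant is $\lambda_2/\chi^2$, and its inverse is

$$\chi^2uu^T+\lambda_2^{-1}(w_2-tu)(w_2-tu)^T.$$

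The next direction is therefore

$$d=-(1-\lambda\chi^2)\chi u-\frac{\lambda}{\lambda_2}\chi t\,(w_2-tu).$$

Thus $\|d\|=O(t^3)$ and $\nu^Td=-1+\lambda\chi^2$. Since $g^3=\nu+O(t^{-39})$, Lemma 4.2(a) applies with $\xi=1$. It supplies the last two steps and gives (iii).

The hypotheses of this last application hold with absolute constants. Hence the constants in $O(\cdot)$ do not grow when the present lemma is used repeatedly. □

We call these five steps a *stage of scale $\rho'$*, with *inputs* $w_1,w_2$, *output* $w'$ and *plane* $U$.

To recover the objective we use the following consequence of the interpolation theorem of Taylor, Hendrickx and Glineur [11]. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function with $L$-Lipschitz gradient whenever

$$f_j-f_i-g_i^T(x_j-x_i)\ge\frac{\|g_i-g_j\|^2}{2L}\qquad\text{for all }i,j. \tag{4.2}$$

**Lemma 4.4.** *Suppose that finitely many pairs $(x_i,g_i)$, with $f_i:=g_i^Tx_i/2>0$, satisfy*

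$$\|g_i\|^2=O(f_i),\qquad\|x_i\|^2=O(t^6f_i),\qquad g_i^Tx_j\le0.9(f_i+f_j)\quad(i\ne j). \tag{4.3}$$

*For large $t$, these data are interpolated by a $C^\infty$ function satisfying Assumption (A)(i) with $m=t^{-40}$, $L=t$ and $f^*=f(0)=0$.*

**Proof.** Add the triple $(0,0,0)$. For $i\ne j$, the left side of (4.2) equals $f_i+f_j-g_i^Tx_j\ge0.1(f_i+f_j)$.

Subtract the values and gradients of $m\|x\|^2/2$ from the data. This lowers the left side by $m\|x_i-x_j\|^2/2=O(t^{-34})(f_i+f_j)$. With $L-m$ in place of $L$, the right side for the new data is $O(t^{-1})(f_i+f_j)$. So the new data satisfy (4.2) strictly for $i\ne j$.

By strictness, we may add the vertices of a small simplex around each $x_i$, with values and gradients taken from the affine function that the new data prescribe at $x_i$. A convex interpolant is then affine near each $x_i$. Convolve it with a smooth, nonnegative, symmetric kernel of integral one and sufficiently small support, and add $m\|x\|^2/2$. □

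**Theorem 4.5.** *Let $\epsilon_1\in(0,\frac12]$ and $\epsilon_2\in(0,1)$. There are $\bar\kappa$, depending only on $\epsilon_2$, and an absolute constant $\bar M$ with the following property. For all $\kappa\ge\bar\kappa$, $M_0\ge\bar M$ and $N\ge1$, there exist a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption (A) with $m=1$, $L=\kappa$ and $B_0=I$, and $N$ iterations (1.2)–(1.5) with $0<\alpha_k\le1$, such that*

$$F_k-f^*\ge\big(1-\kappa^{-(\log M_0)/41}\big)^k(f_0-f^*), \tag{4.4}$$

$$\|g_k\|\ge\beta\big(1-\kappa^{-(\log M_0)/41}\big)^k\|g_0\| \tag{4.5}$$

*for $0\le k\le N$. Here $\beta>0$ does not depend on $N$. These are iterations of Algorithm 2.1 with $\omega_0=1-\epsilon_2$ and $\omega_1=1$.*

**Proof.** Put $t=\kappa^{1/41}$. We construct the example with $B_0=t^{-40}I$, $m=t^{-40}$ and $L=t$. Multiplying $f$ and $B_0$ by $t^{40}$ then gives the stated normalization.

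Let $J$ be the largest integer such that

$$10(46+3J)(2^J-1)\le M_0. \tag{4.6}$$

For large $M_0$ we have $J\ge\log M_0$. Put $h=45+3J$, $p=2(2^J-1)$ and $\eta=t^{-J}$.

*Construction.* Let $x_0=g_0$ be the first coordinate vector. Take $\alpha_0=t^{-40}(1-\sigma^2)$ and $x_1=g_1=\sigma^2x_0$. This step satisfies (1.5), and the new state is aligned at scale 1.

Unused coordinate vectors are eigenvectors with eigenvalue $t^{-40}$. We give them *level* 0. A stage with two inputs of level $j$ has an output of level $j+1$. By Lemma 4.3, a vector of level $j$ has its eigenvalue in $[t^{-40-3j},t^{-40-j}]$, and it remains an eigenvector until it is used. The vector $\tilde e$ of a stage is never used again.

The run consists of cycles $i=1,2,\dots$. With $R_i=(1-\eta)^i$, cycle $i$ has three parts.

1. There are $p$ *building stages*, of scales $R_it^{-h},R_it^{-2h},\dots,R_it^{-ph}$. Starting from unused coordinates, they follow two binary trees and produce two vectors of level $J$.
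2. There are $ph-1$ *climbing stages*, of scales $R_it^{-ph+1},\dots,R_it^{-1}$. Each takes two unused coordinate vectors, and its output is discarded.
3. There is one *peak stage*, of scale $R_i$. It takes the two vectors of level $J$, and its output is discarded. Its point $x^3$ is called the $i$th *peak*.

Each scale is at most $t$ times the preceding one, so Lemma 4.3 applies throughout. By (4.6), a cycle has $5(h+1)p\le M_0$ steps. We take enough cycles to cover $N$ steps, and enough coordinates for these cycles.

Assign to each stage its points $x^2,\dots,x^5$ and the point $x^1$ of the next stage. Regard $x_0,x_1,x_2$ as the points of a peak stage of cycle 0, with peak $x_0$ and with $\operatorname{span}\{x_0\}$ in place of a plane. The points of a stage lie in its plane, and their gradients do so up to a relative error $O(\delta)$.

*Interpolation.* Put $f_k=g_k^Tx_k/2$. Lemma 4.3 gives $\|g_k\|^2=(2+o(1))f_k$ and $\|x_k\|^2=O(t^6f_k)$. Consequently

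$$\|g_k\|\,\|x_l\|=O(t^3)\sqrt{f_kf_l}. \tag{4.7}$$

Call two points *separated* if one of their values $f_k,f_l$ is at most $t^{-8}$ times the other. By (4.7), separated points satisfy the last inequality in (4.3).

Within one stage, $x^2$ is separated from all the other points. Two of those other points have types $(\xi,e')$ and $(\xi',e')$, with $\xi'\le\sigma\xi<\xi/2$. For them, in either order,

$$g_k^Tx_l=(1+o(1))\xi\xi'\le(0.8+o(1))(f_k+f_l).$$

In a stage of scale $\rho$, all the numbers $\sqrt{2f_k}$ lie in $[t^{-40-3J}\rho,2\rho]$. By the choice of $h$, points of different building or peak stages in the same cycle are separated.

In all remaining cases, we claim that unit vectors in the planes of the two stages have inner product $O(\delta)$.

- Suppose that the later stage is a climbing stage. Its plane is within $O(\delta)$ of the span of its inputs. These inputs are orthogonal to every earlier plane.
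- Suppose that the earlier stage is a climbing stage, with plane $\operatorname{span}\{e',w'\}$. Every later plane is orthogonal to the discarded output $w'$, and to the vector $\tilde e=e'+O(\delta)$ of the following stage.
- Suppose that the stages belong to different cycles. No output is kept at the end of a cycle. Hence all planes of the later cycle lie in the span of the vector $u$ of its first stage and of coordinates unused before that cycle. This $u$ is within $O(\delta)$ of such a coordinate vector, and all these coordinates are orthogonal to the earlier planes.

This proves the claim. In these cases (4.7) gives $g_k^Tx_l=O(t^3\delta)(f_k+f_l)$. Thus (4.3) holds, and Lemma 4.4 provides $f$.

*The linesearch.* It remains to check (1.4). An input of level $J$ has $3t^2\lambda_1\le\eta$. By Lemma 4.3(iv), the value at the $i$th peak lies in $[(1-\eta)R_i^2/2,R_i^2/2]$. Since a cycle has at most $M_0$ steps, $F_k$ is always at least the value at the latest peak.

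For the step into the $i$th peak, Lemma 4.3(iv) gives

$$f_{k+1}+\epsilon_1a_k\le\frac{1+\eta}{2}R_i^2\le\frac{1-\eta}{2}R_{i-1}^2\le F_k.$$

For the step out of that peak,

$$f_{k+1}+\epsilon_1a_k\le\Big(\frac{\sigma^2+1-\sigma}{2}+o(1)\Big)R_i^2<f_k.$$

For the initial step, $f_1+\epsilon_1a_0\le(\sigma^4+1-\sigma^2)/2<f_0$.

For a step from any other point of the $i$th peak stage,

$$f_{k+1}+\epsilon_1a_k\le\Big(\frac{\sigma^4+\sigma^2}{2}+o(1)\Big)R_i^2\le\frac{R_i^2}{4}\le F_k.$$

For a step from a point of a building or climbing stage of cycle $i$, the left side is $O(t^{-2}R_i^2)$. Hence (1.4) always holds.

*The rate.* If the latest peak at index $k$ is the $i$th and $i\ge1$, then $2i+1\le k$. Thus $F_k\ge(1-\eta)^{2i+1}f_0\ge(1-\eta)^kf_0$. If $i=0$, then $F_k=f_0$. Since $f^*=0$ and $\eta=\kappa^{-J/41}$, this proves (4.4).

A point $x_k$ of cycle $i$ has $i\le k$ and $\|g_k\|\ge t^{-(p+1)h}R_i$. This proves (4.5) with $\beta=t^{-(p+1)h}$. □

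## 5. Final remarks

Theorems 3.5 and 4.5 determine the exponent of $\kappa$ up to a constant factor. By (4.5), the lower bound also applies, as the tolerance tends to zero, when the algorithm stops at the first small gradient. We have not optimized the constants, so the improvement over the trace–determinant bound is asymptotic in $M_0$.

The lower bound uses the freedom to choose any admissible stepsize, and a dimension that grows with $N$. A particular implementation of the linesearch, or a fixed dimension, may admit a better bound.

Both theorems concern the update (1.3). Identity (3.3) depends on the exact relation $y_k=g_{k+1}-g_k$, so the proof of Theorem 3.5 does not cover the modified update used in [9].
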